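# Online Stabilization by a Modified Event-Driven dHDP: from Bounded Weights to Finitely Many Learning Events

Claude

*Autonomous unpublished manuscript*

**Abstract.** Event-driven direct heuristic dynamic programming (dHDP) adapts its networks only when a triggering condition is met. Its existing analysis gives an ultimate bound that does not vanish with the approximation errors, and it does not show that learning stops. We modify the trigger and the critic update for an unknown nonlinear discrete-time system with measured state and bounded disturbances. We assume that the optimal action-dependent cost-to-go and some admissible critic are both close to one function with a quadratic Lipschitz bound, and that the constants in these assumptions are known. No model, initial stabilizing policy or excitation condition is needed. Almost surely, only finitely many learning events occur. Their expected number is bounded quadratically in the normalized critic weight bound, with no explicit dependence on the state dimension or the number of neurons. The squared state is ultimately bounded by a multiple of the additive approximation error plus the squared disturbance bound. Our event bound is exponential in the input dimension and the Lipschitz constant. For general features, we show that the transient of every controller has these quadratic and exponential dependences in the worst case.

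## I. Introduction

A learning controller that adapts at every sample also adapts to noise, and it may lose a good policy after finding it. Event-driven learning is meant to prevent this. A complete guarantee would say that learning ends although the disturbances persist, and that the resulting controller regulates the plant about as accurately as the approximation errors and disturbances allow.

Among approximate dynamic programming (ADP) methods, the dHDP of Si and Wang [2] is attractive because it learns by gradient steps without a plant model. Uniform ultimate boundedness (UUB) of its weights was studied in [3], and extensions appear in [4], [5]. Zhao, Si and Sun [1] introduced an event-driven dHDP for general nonlinear discrete-time systems. Their Theorem 1 asserts UUB of the state and of the weight errors. Its bounds contain the norms of the ideal weights, so they stay positive even for exact networks, and the number of learning events is not bounded. Section IV also shows that the rule in [1] can let the state diverge when the approximation holds only on a compact set. Some change to the rule is therefore needed.

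Stronger closed-loop guarantees have relied on more prior knowledge. The recent event-triggered method in [6] treats continuous-time affine systems with a known input map and an excitation condition on stored data. The method in [7] uses the critic as a Lyapunov function and falls back on a given stabilizing policy. Finite mistake bounds are proved in [8] from a parametrized model set and a robust control oracle. The switching method in [9] starts from a finite pool of candidate controllers.

In reinforcement learning (RL) theory, the closest results concern deterministic episodic problems, where the state is reset. They require an exact representation of the optimal action value [10], or an error smaller than the optimality gap divided by roughly the square root of the feature dimension [11]. Other results assume Bellman completeness [12], [13] or a linear action value for every policy [14].

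We work on a single trajectory, on a state space that may be unbounded, and only the optimal action-dependent cost-to-go has to be approximated. Under Assumptions 1 and 2 below, with known constants, the contributions are as follows.

- Compared with [1], [3]–[5], the weights stop changing almost surely, even under adversarial bounded disturbances. We bound the number of learning events, the overshoot and the time spent outside a residual set. Without disturbances and additive approximation error, the state converges exponentially to zero despite a small relative approximation error (Theorem 1).
- Compared with [6]–[14], we use no model class, stabilizing policy, excitation condition, reset, gap or completeness. Each learning event costs one gradient-type step and at most one random probe of fixed length. A deterministic version needs no probing, at the price of a larger event bound (Theorem 2). We know of no earlier finite-event guarantee under these assumptions.
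- For general features, the quadratic dependence of the logarithm of the overshoot on the weight bound is optimal, and its exponential factor is optimal up to logarithms in the exponent. For a fixed Lipschitz constant, the ultimate bound has the optimal order (Theorem 3).

Several ingredients are borrowed. Counting updates by the distance to an ideal weight is the perceptron argument [15], which also underlies Yakubovich's finitely convergent algorithms [16]. Guessing at random only when no prediction is acceptable appears in bandit classification [17]. Raising a critic subject to Bellman inequalities is the idea of convex Q-learning [18], and observed returns serve as one-sided bounds in [19]. Our two tests resemble the constraints in [7]. The step we add is to pair a small unconditional increase of the critic with a decrease certified by the probe. Every event then reduces the expected squared weight error, although the controller cannot tell which of its estimates was wrong.

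## II. Problem Formulation

We study the system
$$x(k+1)=f(x(k),u(k))+d(k),\tag{1}$$
with measured state $x\in X\subseteq\mathbb R^m$ and input $u\in U\subseteq\mathbb R^n$. Both sets contain the origin, and $U$ is closed. The map $f:Z\to X$, where $Z=X\times U$, is unknown, and $f(0,0)=0$. All maps are taken to be measurable, and ties are broken by a fixed rule.

Given positive definite $Q$ and $R$, write $z=(x,u)$ and
$$|x|^2=x^TQx,\qquad |u|^2=u^TRu,\qquad r(z)=|z|^2=|x|^2+|u|^2 .$$
Weights and features carry the Euclidean norm $\|\cdot\|$. The disturbance satisfies $|d(k)|\le d_m$ and keeps the state in $X$, which is automatic if $X=\mathbb R^m$. It may depend on everything up to time $k$, but not on future random draws.

Let $V^*(x)$ be the infimum of $\sum_{k\ge0} r(z(k))$ for the undisturbed system started at $x$. The dHDP critic has inputs $x$ and $u$, and its target is
$$J^*(z)=r(z)+V^*(f(z)),\qquad V^*(x)=\inf_{u\in U}J^*(x,u).\tag{2}$$
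For a constant $\kappa\ge2$, put
$$\gamma=\frac1{250\kappa^2},\qquad \mu=\frac{\gamma}{14\kappa^3},\qquad H=\lceil 2\kappa\ln(32\kappa^2)\rceil,\qquad \rho=1-\frac1{2\kappa+1}.\tag{3}$$

**Assumption 1**: There are $\kappa\ge2$, $\epsilon\ge0$ and $F:Z\to\mathbb R$ with $F(0)=0$ such that, for all $z,z'\in Z$,
$$|F(z)-F(z')|\le\kappa|z-z'|\,(|z|+|z'|),\qquad |J^*(z)-F(z)|\le\mu r(z)+\epsilon .\tag{4}$$

The controller does not know $F$. Natural choices are $J^*$ itself and the ideal critic. Continuity of $f$ is not required.

The designer chooses a floor $\delta$, which defines two scales:
$$\delta\ge\max\{\epsilon/\mu,\ d_m^2/\mu^2\},\qquad \sigma(z)=r(z)+\delta,\qquad s(x)=\sqrt{|x|^2+\delta}.\tag{5}$$
We write $r(k)$ and $\sigma(k)$ for the values at $z(k)$. All applied inputs will lie in
$$U(x)=\{u\in U:\ |u|^2\le2\kappa s(x)^2\}.$$

Fix a $(\mu/2)$-net $\mathcal A$ of the ball $\{a\in\mathbb R^n:|a|\le\sqrt{2\kappa}\}$. By a volume comparison, its size $A$ can be taken to satisfy $2\le A\le(1+4\sqrt{2\kappa}/\mu)^n$. For $a\in\mathcal A$, the *candidate input* $v_a(x)$ is a point of $U(x)$ nearest to $s(x)a$. Every point of $U(x)$ is then within $\mu s(x)$ of a candidate. Put $p=A^{-H}$.

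The critic is $\hat J(z)=\hat\omega^T\phi(z)$, with a fixed feature vector $\phi$. Its initial weight is any point of the ball $\|\omega\|\le\omega_m$, and $\Pi$ denotes projection onto this ball. An action network $\hat u(x)$ may propose inputs. Its weights change only at learning events, by any rule that keeps them in a fixed ball, such as the projected form of [1, Eq. (17)].

The controller starts with any $u(0)\in U(x(0))$. At each time $k\ge1$ at which no probe is in progress, it sets $z_0=z(k-1)$ and $\sigma_0=\sigma(z_0)$ and proceeds as follows.

**Step 1 (range test).** Check whether
$$r(z_0)-\tfrac12\sigma_0\le\hat J(z_0)\le\kappa r(z_0)+\tfrac12\sigma_0.\tag{6}$$
If so, go to Step 2. Otherwise a *range event* occurs. Set $g=\phi(z_0)/\sigma_0$ if the upper bound fails, and $g=-\phi(z_0)/\sigma_0$ if the lower bound fails. Apply any $u(k)\in U(x(k))$.

**Step 2 (temporal difference test).** An input $v$ *passes* if $v\in U(x(k))$ and its dHDP prediction error satisfies
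$$\hat J(x(k),v)-\hat J(z_0)+r(z_0)\le\tfrac12\sigma_0.\tag{7}$$
Try the held input $u(k-1)$, then $\hat u(x(k))$, then the candidates. Apply the first input that passes, and call the time $k$ *quiet*. If none passes, go to Step 3.

**Step 3 (probe).** A *probing event* occurs. At each of the times $k,\dots,k+H-1$, apply $v_a$ at the current state, with a fresh uniform draw $a\in\mathcal A$. Let $z_j=z(k-1+j)$, $r_j=r(z_j)$ and $\sigma_j=\sigma(z_j)$. Compute
$$G=\sum_{j=1}^{H-1}(r_j+\gamma\sigma_j)+\kappa r_H,\qquad I=\mathbf 1\{\hat J(z_1)>G+\tfrac18\sigma_0\},\qquad g=\frac{I\phi(z_1)-p\,\phi(z_0)}{\sigma_0}.\tag{8}$$

At the end of a learning event of either type, and at no other time, the critic is updated by
$$\hat\omega\leftarrow\Pi(\hat\omega-l_c\,g),\tag{9}$$
where $l_c$ is the learning rate.

## III. Main Results

Let $N$ be the total number of learning events over the infinite horizon.

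**Assumption 2**: There are $M>0$ and $\omega^*$ with $\|\omega^*\|\le\omega_m$ such that, on $Z$,
$$\|\phi(z)\|\le M\sigma(z),\qquad |\omega^{*T}\phi(z)-F(z)|\le\mu r(z)+\epsilon.\tag{10}$$

Write $\tilde\omega=\hat\omega-\omega^*$, and let $B=M\omega_m$ be the normalized weight bound. If $\sigma_0=0$, then $z_0=0$, $x(k)=0$ and $\phi(0)=0$, so the time is quiet. Hence $g$ is always well defined.

**Theorem 1**: Let Assumptions 1 and 2 hold, and control system (1) by (5)–(9) with $0<l_c\le1/(500\kappa^4M^2)$. Then the following hold for every initial state, initial weight and disturbance allowed in Section II.

1. The weights stay bounded, and almost surely they change only finitely often. More precisely,
$$\mathbb E N\le\frac{10\|\tilde\omega(0)\|^2}{l_c\,p}\le\bar N:=\frac{40\,\omega_m^2}{l_c\,p},\qquad \mathbb P\{N\ge j\lceil2\bar N\rceil\}\le2^{-j}\quad(j=1,2,\dots).$$
For the largest allowed learning rate, $\bar N=20000\,\kappa^4A^HB^2=B^2e^{O(n\kappa\ln^2\kappa)}$.

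2. Almost surely, $\limsup_{k\to\infty}r(k)\le5\kappa\delta$.

3. With $\Gamma=(7\kappa^2)^{(H+2)(N+1)}$, almost surely
$$r(k)\le\Gamma\,(\rho^k\sigma(0)+\delta)\qquad\text{for all }k\ge0.\tag{11}$$
If $\delta>0$, then $r(k)>10\kappa\delta$ for at most $3\kappa\ln(\Gamma\sigma(0)/\delta)$ values of $k$. If $\epsilon=d_m=\delta=0$, the state and input converge exponentially to zero.

The proof uses two lemmas. The first gives an approximate Bellman equation for $F$ over the candidates.

**Lemma 1**: Let Assumption 1 and (5) hold. Let $z\in Z$ and $x^+=f(z)+d\in X$ with $|d|\le d_m$. Then
$$\sigma(x^+,v)\le5\kappa^2\sigma(z)\qquad\text{for all }v\in U(x^+),\tag{12}$$
$$\Big|F(z)-r(z)-\min_{a\in\mathcal A}F(x^+,v_a(x^+))\Big|\le\gamma\sigma(z).\tag{13}$$

*Proof:* From (4), (5) and $J^*\ge r$,
$$|J^*-F|\le\mu\sigma,\qquad r-\mu\sigma\le F\le\kappa r.\tag{14}$$
Let $V_F(x)=\inf_{u\in U}F(x,u)$. For $u\in U\setminus U(x)$, (14) gives
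$$J^*(x,u)>2\kappa s(x)^2\ge J^*(x,0),\qquad F(x,u)\ge(2\kappa(1-\mu)-\mu)s(x)^2\ge F(x,0).$$
The infima defining $V^*$ and $V_F$ can thus be restricted to $U(x)$. On this set $\sigma(x,u)\le(2\kappa+1)s(x)^2\le\frac52\kappa s(x)^2$, so
$$|V^*(x)-V_F(x)|\le\tfrac52\kappa\mu\, s(x)^2.\tag{15}$$

Put $y=f(z)$. Since
$$|y|^2\le V^*(y)=J^*(z)-r(z)\le(\kappa-1)r(z)+\mu\sigma(z),$$
we have $s(y)^2\le\kappa\sigma(z)$. Also $|x^+-y|\le\mu\sqrt\delta\le\mu s(y)$, so $s(x^+)\le(1+\mu)s(y)$. Hence $S=\max\{s(y),s(x^+)\}$ satisfies $S^2\le2\kappa\sigma(z)$. This proves (12).

Let $x\in\{y,x^+\}$ and $u\in U(x)$, and let $z'\in Z$ be within $\mu S$ of $(x,u)$. By (4),
$$|F(x,u)-F(z')|\le\kappa\mu\big(2\sqrt{5\kappa/2}+\mu\big)S^2\le6\kappa^3\mu\,\sigma(z).$$
Exchanging $y$ and $x^+$ at a fixed input shows that $|V_F(y)-V_F(x^+)|\le6\kappa^3\mu\sigma(z)$. Replacing an input by a nearby candidate shows that the minimum in (13) is within the same amount of $V_F(x^+)$. Together with (2), (14) and (15) at $y$, the left side of (13) is at most
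$$(1+\tfrac52\kappa^2+12\kappa^3)\mu\sigma(z)\le\gamma\sigma(z).\qquad\blacksquare$$

Call a probe *successful* if each of its $H$ draws is the first minimizer of $a\mapsto F(x,v_a(x))$ at the current state. Given the history at the start of the probe, this has probability $p$. The controller does not need to recognize success.

**Lemma 2**: Under the conditions of Lemma 1, every probe satisfies $F(z_1)\le G$. A successful probe also satisfies $G\le F(z_1)+\sigma_0/8$.

*Proof:* Write $F_j=F(z_j)$. By (13), $F_j\le r_j+\gamma\sigma_j+F_{j+1}$. Summing over $1\le j<H$ and using $F_H\le\kappa r_H$ proves the first claim.

For a successful probe, (13) and (14) give, for $0\le j<H$,
$$F_{j+1}\le F_j-r_j+\gamma\sigma_j\le\Big(1-\frac1{2\kappa}\Big)F_j+\gamma\delta.\tag{16}$$
Thus $F_j\le\kappa e^{-j/(2\kappa)}r_0+2\kappa\gamma\delta$ for $j\le H$. Since $F_j\ge r_j/2-\gamma\delta$,
$$r_j\le2\kappa e^{-j/(2\kappa)}r_0+5\kappa\gamma\delta.$$
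Consequently $\sum_{j=1}^{H-1}\sigma_j\le4\kappa^2r_0+2H\delta$, and the choice of $H$ gives $\kappa r_H\le r_0/16+5\kappa^2\gamma\delta$.

Now sum the first inequality of (16) over $1\le j<H$. Using $F_H\ge-\gamma\delta$ and $H\le6\kappa^2$, we obtain
$$G-F_1\le2\gamma\sum_{j=1}^{H-1}\sigma_j+\kappa r_H-F_H\le\Big(8\kappa^2\gamma+\frac1{16}\Big)r_0+30\kappa^2\gamma\delta\le\frac{\sigma_0}8.\qquad\blacksquare$$

*Proof of Theorem 1:* We use one Lyapunov function between learning events and another across them.

*Case 1: no learning event.* Let the times $t_0<k\le t_1$ form a maximal run of quiet times, where $t_1=\infty$ is allowed. The critic is fixed during the run. Put $W(j)=\hat J(z(j))+\delta$. For $t_0\le j<t_1$, tests (6) and (7) give
$$\tfrac12\sigma(j)\le W(j)\le(\kappa+\tfrac12)\sigma(j),$$
$$W(j+1)\le W(j)-\tfrac12\sigma(j)+\delta\le\rho W(j)+\delta.$$
It follows that
$$\sigma(j)\le(2\kappa+1)\rho^{\,j-t_0}\sigma(t_0)+(4\kappa+2)\delta,\qquad t_0\le j<t_1.\tag{17}$$

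*Case 2: a learning event starts at time $k$.* Let $L=\|\tilde\omega\|^2$. Projection does not increase the distance to $\omega^*$, so the update satisfies
$$\Delta L\le-2l_c\,\tilde\omega^Tg+l_c^2\|g\|^2.\tag{18}$$
Put $\xi(z)=(\hat J(z)-F(z))/\sigma_0$. Suppose that $z=z_0$, or that $z=(x(k),v)$ with $v\in U(x(k))$. Then (10) and (12) give
$$\Big|\frac{\tilde\omega^T\phi(z)}{\sigma_0}-\xi(z)\Big|\le5\kappa^2\mu\le\gamma,\qquad \frac{\|\phi(z)\|}{\sigma_0}\le5\kappa^2M.\tag{19}$$

At a range event, (14) gives $\xi(z_0)>\frac12$ if the upper bound fails, and $\xi(z_0)<-\frac12+\mu$ if the lower bound fails. In both cases $\tilde\omega^Tg\ge\frac14$ and $\|g\|\le M$. Therefore
$$\Delta L\le-l_c/4.\tag{20}$$

At a probing event, let $a^*$ be the first minimizer of $F(x(k),v_a(x(k)))$, and put $z^*=(x(k),v_{a^*}(x(k)))$. This candidate failed (7), whereas (13) gives $F(z^*)-F(z_0)+r(z_0)\le\gamma\sigma_0$. Subtracting yields
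$$\xi(z^*)-\xi(z_0)>\tfrac12-\gamma.\tag{21}$$

Define $Y=I\,(\xi(z_1)-\frac18)$. If $I=1$, then $\hat J(z_1)>F(z_1)+\sigma_0/8$ by Lemma 2. So $Y\ge0$ for every probe.

For a successful probe, $z_1=z^*$, and Lemma 2 shows that $\xi(z^*)>\frac14$ forces $I=1$. Whether or not $\xi(z^*)>\frac14$, a successful probe therefore has
$$Y\ge\xi(z^*)-\tfrac14\ge\xi(z_0)+\tfrac18.$$
Let $\mathbb E_k$ denote expectation given the history before the first draw. The two bounds on $Y$ give $\mathbb E_kY\ge p\,(\xi(z_0)+\frac18)$.

By (8) and (19),
$$\tilde\omega^Tg\ge Y+(\tfrac18-\gamma)I-p\,(\xi(z_0)+\gamma),\qquad \|g\|^2\le50\kappa^4M^2(I+p).$$
The unknown error $\xi(z_0)$ cancels on taking expectations:
$$\mathbb E_k\,\tilde\omega^Tg\ge(\tfrac18-\gamma)(\mathbb E_kI+p)\ge\tfrac1{10}(\mathbb E_kI+p).$$
From (18) and the bound on $l_c$,
$$\mathbb E_k\Delta L\le-\frac{l_c}{10}(\mathbb E_kI+p)\le-\frac{l_c\,p}{10}.\tag{22}$$

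*Number of events.* Let $L_i$ be the value of $L$ after $\min\{i,N\}$ events. By (20) and (22),
$$\mathbb EL_i\le\mathbb EL_{i-1}-\frac{l_c\,p}{10}\,\mathbb P\{N\ge i\}.$$
Summing over $i$ bounds $\mathbb EN$. Since $L\le4\omega_m^2$ always, the same argument bounds by $\bar N$ the conditional expected number of events that follow any completed event. By Markov's inequality, $\lceil2\bar N\rceil$ further events occur with conditional probability at most $\frac12$. Iterating proves item 1.

Almost surely the last run of quiet times is infinite, so (17) proves item 2.

*Transient.* If $\sigma(0)=0$, the trajectory is zero by (12). Otherwise put
$$q(j)=\max\Big\{1,\ \frac{\sigma(j)}{\rho^j\sigma(0)+\delta}\Big\},\qquad q(0)=1.$$
By (12) and $\rho\ge\frac45$, one step multiplies $q$ by at most $7\kappa^2$. Within a quiet run, (17) gives $q(j)\le(6\kappa+3)q(t_0)\le7\kappa^2q(t_0)$ for $t_0\le j<t_1$.

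Each of the at most $N+1$ runs thus contributes at most two factors $7\kappa^2$, one of them for its last step. The events contribute at most $HN$ factors. This proves (11).

Finally let $\delta>0$. In a given run, let $\nu$ count the indices $j\in[t_0,t_1)$ with $\sigma(j)>10\kappa\delta$. It is finite by (17). If $\nu\ge1$, the last such index is at least $t_0+\nu-1$, and there the first term of (17) exceeds the second. From that index on, as long as $j<t_1$,
$$\sigma(j)\le2(2\kappa+1)\rho^{\nu-1}\sigma(t_0)\le7\kappa^2\rho^{\nu}\sigma(t_0).$$
If $\nu=0$, the outer inequality holds on all of $[t_0,t_1)$, because $\sigma(t_0)\ge\delta$.

Multiplying over runs and events as before gives $\delta\le\Gamma\rho^{\sum\nu}\sigma(0)$. Hence $\sum\nu\le(2\kappa+1)\ln(\Gamma\sigma(0)/\delta)$. At most $HN\le\ln\Gamma$ indices lie outside the intervals $[t_0,t_1)$. Since $2\kappa+2\le3\kappa$, item 3 follows. $\blacksquare$

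The next result derives both assumptions from the critic hypothesis of [1], provided the origin is interior to the domain. Nothing is required of the action network's accuracy.

**Corollary 1**: Let $\phi_c(z)=\tanh(\tau z+b)$, componentwise. Suppose that $|J^*-\omega^{*T}\phi_c|\le\epsilon_c$ on $Z$ for some $\|\omega^*\|\le\omega_m$, and that $Z$ contains a ball $|z|\le\varrho$ with $\varrho>0$. Choose $M>0$ with $\|D^2\phi_c(z)[e,e']\|\le2M|e||e'|$ for all $z,e,e'\in\mathbb R^{m+n}$. Then Assumptions 1 and 2 hold with
$$\phi(z)=\phi_c(z)-\phi_c(0)-D\phi_c(0)z,\qquad \kappa=\max\{2,\ M\omega_m,\ \epsilon_c/\varrho^2\},\qquad \epsilon=3\kappa\epsilon_c/\mu.$$
In particular, Theorem 1 with equality in (5) gives, almost surely,
$$\limsup_{k\to\infty}r(k)\le5\kappa\mu^{-2}\max\{3\kappa\epsilon_c,\ d_m^2\}.$$

*Proof:* Take $F=\omega^{*T}\phi$. Taylor's theorem gives $\|\phi(z)\|\le Mr(z)$ and $\|D\phi(z)e\|\le2M|z||e|$. The first bound gives (10). Integrating the second along a segment gives the first inequality in (4).

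Let $h=\omega^{*T}\phi_c$, and let $\lambda$ be the norm of $Dh(0)$ dual to $|\cdot|$. Since $J^*(0)=0$ and $J^*\ge0$, we have $|h(0)|\le\epsilon_c$ and $h\ge-\epsilon_c$ on $Z$. Moving from the origin a distance $t\le\varrho$ in the direction of steepest descent gives
$$-\epsilon_c\le\epsilon_c-\lambda t+\kappa t^2.$$
Take $t=\sqrt{\epsilon_c/\kappa}$, or let $t\to0$ if $\epsilon_c=0$. Then $\lambda\le3\sqrt{\kappa\epsilon_c}$, and
$$|J^*-F|\le2\epsilon_c+3\sqrt{\kappa\epsilon_c}\,|z|\le\mu r+3\kappa\epsilon_c/\mu.\qquad\blacksquare$$

**Remark 1**: A bounded critic with uniformly bounded error forces $Z$ to be bounded, since $J^*\ge r$. In that setting the state is trivially bounded, and the substance of a theorem lies in the size of the ultimate bound and the number of events. Theorem 1 also covers unbounded domains, using features of quadratic growth.

In Corollary 1, $\kappa$ depends on the network. If $J^*$ itself satisfies the first inequality in (4), one can take $F=J^*$, and $\kappa$ depends only on the plant and the cost. Any bounded features may then be used, with $\delta>0$ and $M=\sup\|\phi\|/\delta$.

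**Remark 2**: Theorem 1 bounds the total time outside the residual set. It does not bound the time of the last event, since a disturbance may expose a critic error late. It also does not assert that $\hat\omega$ converges to $\omega^*$ or that the final controller is nearly optimal.

Randomness and probing can be removed by branching over the unknown index $a^*$, in the spirit of [20]. Keep a stack of pairs $(\omega,i)$, initially holding $(\hat\omega(0),0)$. The top entry supplies the critic. Put $i_m=\lfloor16\omega_m^2/l_c\rfloor$.

Events are detected by Steps 1 and 2. At an event, apply any input in $U(x(k))$ and remove the top entry $(\omega,i)$. If $i<i_m$, push $(\Pi(\omega-l_cg),i+1)$ for each of the following directions $g$. At a range event, use the direction from Step 1. Otherwise, use all $A$ residual-gradient directions [21]
$$g_a=\frac{\phi(x(k),v_a(x(k)))-\phi(z_0)}{\sigma_0},\qquad a\in\mathcal A.$$

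**Theorem 2**: Under the assumptions and parameter choices of Theorem 1, the stack never empties, and $N\le A^{i_m+1}$ on every trajectory. Items 2 and 3 of Theorem 1 hold on every trajectory.

*Proof:* Call $(\omega,i)$ *good* if $\|\omega-\omega^*\|^2\le4\omega_m^2-il_c/4$. The initial entry is good.

At any event, one of the listed directions reduces $L$ by at least $l_c/4$. For a range event this is (20). Otherwise, (19) and (21) give $\tilde\omega^Tg_{a^*}\ge\frac12-3\gamma\ge\frac14$. Also $\|g_{a^*}\|\le6\kappa^2M$, so (18) gives the reduction.

If the removed entry is good, nonnegativity of $L$ after this reduction forces $i+1\le i_m$. A good entry is therefore pushed, and the stack always contains one.

Each event removes a different node of a tree with depth at most $i_m$ and at most $A$ children per node. This bounds $N$. The state estimates used only (12), (17) and the fact that each event lasts at most $H$ steps, so they apply unchanged. $\blacksquare$

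For the largest learning rate, Theorem 1 gives
$$\mathbb E\ln\Gamma\le(1+B^2)\,e^{O(n\kappa\ln^2\kappa)}.\tag{23}$$
We now show that a bound of this form is unavoidable. The construction chains together the search trees used in RL lower bounds such as [22].

**Theorem 3**: Consider arbitrary causal controllers, possibly randomized, that know the family of plants but not its active member.

1. Let $n\ge1$, $\kappa\ge41$ and $B^2\ge\kappa^3$. There is a family of plants with common finite sets $X$ and $U\subset\mathbb R^n$, common features and a common initial state, satisfying Assumptions 1 and 2 with $M=1$, $\omega_m=B$ and $\epsilon=d_m=\delta=0$. For every controller, some member has
$$\mathbb E\ln\sup_{k\ge0}\frac{r(k)}{\rho^kr(0)}\ge\frac{B^2}{80\kappa^3}\,e^{n\kappa/10}.$$
2. Let $\kappa\ge2$ and $\epsilon,d_m\ge0$. No controller guarantees an ultimate bound on $r(k)$ below $\max\{\epsilon/2,d_m^2\}$ for all scalar systems satisfying Assumptions 1 and 2 with $\phi=r$ and $M=\omega_m=1$.

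*Proof:* Take $Q$ and $R$ to be identity matrices.

*Construction for item 1.* Put $D=\lfloor(\kappa-1)/4\rfloor\ge10$ and $P=\lfloor B^2/\kappa^3\rfloor$. Let $C$ be a maximal subset of the unit sphere of $\mathbb R^n$ with mutual distances at least $\frac12$. Each unit vector $v$ has $v^Tc\ge\frac78$ for some $c\in C$. Then $|tv-\frac47c|\le\frac47$ for $0\le t\le1$. Comparing volumes shows that $C$ has at least $(7/4)^n$ elements.

A node is a pair $(j,w)$, where $0\le j<P$ is its level and $w$ is a word over $C$ of length less than $D$. The empty word is the root of its level. Represent the nodes by mutually orthogonal vectors, of length $2^{-j}$ at level $j$. Let $X$ consist of these vectors and the origin, and let $U=\{0\}\cup\bigcup_{j<P}2^{-j}C$. Start at the root of level $0$.

A plant is specified by secret words $\theta_0,\dots,\theta_{P-1}\in C^D$. The origin is absorbing, and the transitions from $(j,w)$ are as follows.

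- If $w$ has length less than $D-1$, the input $2^{-j}c$ leads to $(j,wc)$.
- If $wc=\theta_j$, the input $2^{-j}c$ leads to the root of level $j+1$, or to the origin when $j=P-1$.
- Every other input leads to the root of level $j$.

*Assumption 1.* The optimal cost at the root of level $j$ is $V_j=2D\sum_{i=j}^{P-1}4^{-i}$. It is at most $V_j$ at prefixes of $\theta_j$, and it equals $4^{-j}+V_j$ at the other nodes of that level. Thus $0\le V^*(f(x,u))\le4D|x|^2$.

We claim that $f(z)\ne f(z')$ implies
$$|z-z'|(|z|+|z'|)\ge\max\{|x|^2,|x'|^2\}.$$
If $x\ne x'$, this follows from orthogonality. If $x=x'$, one of the inputs lies in $|x|C$, so $|u-u'|\ge|x|/2$, and the claim follows again. Since also $|r(z)-r(z')|\le|z-z'|(|z|+|z'|)$, the function $F=J^*$ satisfies (4) with constant $4D+1\le\kappa$.

*Assumption 2.* At level $j$, define $J_0=r+V_j+4^{-j}$ for transitions of the first type, and $J_0=r+V_j$ otherwise. At $x=0$, put $J_0=r$. This function does not depend on the secrets. It agrees with $J^*$ except at the $PD$ state-input pairs that spell them, and both functions lie between $r$ and $\kappa r$.

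Use the feature $J_0/(\sqrt2\kappa)$ and, for each $\zeta\in Z\setminus\{0\}$, the feature $r(z)\mathbf 1\{z=\zeta\}/\sqrt2$. Then $\|\phi\|\le r$, and $J^*=\omega^{*T}\phi$ for a weight with
$$\|\omega^*\|^2\le2\kappa^2(1+PD)\le\kappa^3P\le B^2.$$

*The lower bound.* Let $K$ be the number of words in $C^D$. Since $\kappa\le5D$, we have $K\ge(7/4)^{nD}\ge e^{n\kappa/10}$. Draw the secrets independently and uniformly.

Testing one word at level $j$ takes $D$ steps. Once the controller's randomness and the other secrets are fixed, the order in which words are tested before success does not depend on $\theta_j$. At least $K/2$ tests are therefore needed on average at each level. The time $T$ at which the origin is reached satisfies $\mathbb ET\ge PDK/2$.

We have $r(0)\le2$, and $r(k)\ge4^{-(P-1)}$ for $k<T$. The logarithm in item 1 is thus at least $T/(2\kappa+1)-P\ln4$, including when $T=\infty$. Since $4\kappa+2\le20D$ and $K\ge(7/4)^{10}$, its mean is at least
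$$P\Big(\frac K{20}-\ln4\Big)\ge\frac{PK}{40}\ge\frac{B^2K}{80\kappa^3}.$$
Some choice of secrets attains at least this mean.

*Item 2.* The plant $f\equiv0$ with $d(k)\equiv d_m$ has $J^*=r$, and $r(k)\ge d_m^2$ for $k\ge1$.

For $\epsilon>0$, let $\bar x=\sqrt{\epsilon/2}$, $X=\{0,\bar x\}$, $U=\mathbb R$ and $d\equiv0$. Make the origin absorbing. For a parameter $\theta\in[0,\bar x]$, let $f(\bar x,\theta)=0$ and $f(\bar x,u)=\bar x$ for $u\ne\theta$. Then $0\le J^*-r\le\epsilon$, so the assumptions hold with $F=r$.

Start at $\bar x$ and draw $\theta$ uniformly. The countably many inputs tried by a controller miss $\theta$ with probability one. Hence, for some fixed $\theta$, almost surely $r(k)\ge\epsilon/2$ for all $k$. $\blacksquare$

**Remark 3**: Item 1 also applies to event counts. Any scheme that satisfies (11) with its own number $N$ of events has
$$\mathbb EN+1\ge\frac{B^2e^{n\kappa/10}}{80\kappa^3(H+2)\ln(7\kappa^2)}$$
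on some plant of the family. The construction uses a large state dimension and general features. It leaves room for better bounds in low dimension or for special networks.

## IV. An Illustrative Example

We compare the two learning rules analytically on
$$x(k+1)=\Theta(x(k),u(k))\,\big(2x(k)+u(k)\big),\qquad x,u\in\mathbb R^n.\tag{24}$$
Here $Q$ and $R$ are identity matrices, and $\Theta(x,u)$ is an unknown orthogonal matrix. Its dependence on $x$ and $u$ is arbitrary, so the plant may be nonaffine and discontinuous.

Let $c=2+\sqrt5$, which solves $c=1+4c/(1+c)$. Then $c|x|^2$ solves the Bellman equation, and its minimizing feedback is stabilizing. Every trajectory of finite cost tends to zero, so summing the Bellman inequality shows that $V^*(x)=c|x|^2$. Therefore
$$J^*(x,u)=|x|^2+|u|^2+c\,|2x+u|^2.$$

Take $F=J^*$ and $\phi=(|x|^2,\sqrt2\,x^Tu,|u|^2)^T$. Then $\|\phi\|\le r$ and $\|\omega^*\|^2=1+(1+5c)^2<23^2$. Assumptions 1 and 2 hold with $\kappa=\omega_m=23$, $M=1$ and $\epsilon=\delta=0$. By Theorems 1 and 2, learning stops and the state converges exponentially to zero, from every initial state and every initial weight in the ball. This holds almost surely for the first controller and always for the second.

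Now apply the rule of [1] with $n=1$, $\Theta\equiv1$ and $x(0)=1$. After the event at $k=0$, it holds the input and the weights as long as
$$|x(k)-x(0)|^2\le\frac{\beta}{2\|\hat\omega_a\|^2L_a^2}\,|x(k)|^2.\tag{25}$$
Here $\beta>0$ is its trigger parameter, $\hat\omega_a$ is the action weight, and $L_a$ is the Lipschitz constant of the action features.

Fix any networks and learning rates. For all sufficiently small initial weights, the held input has magnitude at most $\frac12$, and the coefficient in (25) is at least one after the first update. While the input is held, $x(k+1)\ge\frac32x(k)$ and $0\le x(k)-1<x(k)$. Thus (25) is never violated, no further event occurs, and $x(k)\ge(3/2)^k$.

This plant is controllable, and its unforced dynamics have a unique equilibrium. The divergence occurs however well the networks can approximate on a compact set. So the state bound in [1, Theorem 1] fails if its approximation assumption is read as holding only on such a set. Remark 1 covers the reading in which it holds on the whole domain.

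## V. Conclusion

We have given a modified event-driven dHDP for unknown nonlinear discrete-time systems. Under Assumptions 1 and 2, with known constants, it almost surely stops learning and regulates the state to a set determined by the additive approximation error and the disturbance bound. For fixed $\kappa$, the size of this set has the optimal order. For general features, the transient bound (23) has the optimal power of $B$, and its exponent in $n\kappa$ is optimal up to a factor of order $\ln^2\kappa$. The constants are worst-case and far too conservative for direct tuning. Reducing them for structured plants, and proving near-optimality of the final controller, are not addressed here.
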